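# Limits of Stationary Policy Improvement From Private Information For Decentralized LQG Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy improvement for LQG teams with delayed sharing has been carried out over constant gains on private information. We show how much this restriction can lose. For every delay $d\ge2$, we construct a family of stable two-member systems and solve it over all measurable policies. An optimal policy is linear, with private gains that are repeatedly rotated by an orthogonal matrix $O$ appearing in the cost. For suitable parameters, no linear time-invariant controller improves on zero control, although the optimal cost is an arbitrarily small fraction of the zero-control cost. When $O\neq I$, nonlinear policies that forget their past also miss the optimum. If the closed loop forgets within $m$ steps, up to a sufficiently small tolerance, the least excess cost has order $1/m$ for $\det O=-1$ and $1/m^2$ for $\det O=1$.

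## I. Introduction

The form of an optimal Linear-Quadratic-Gaussian (LQG) controller depends on who knows what. Linear policies are optimal under partially nested information [1] and can fail otherwise [2]. Sharing with one step of delay is tractable [3], as are delay patterns in which communication keeps up with the plant [4]. With slower communication, actions also serve as signals. Structural results are then available for general policies [5] and for linear ones [6].

Computational work on this case looks for a steady state. Xu, Zhang and Başar [7] obtain one by iterating Riccati-type equations. Nguyen and Malikopoulos [8] start from a stationary baseline whose error dynamics forget the past, and descend the gradient with respect to constant private gains. They report a cost reduction of about 28% in one example. They leave larger improvement classes and other baseline assumptions for future work.

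In this paper, we ask what stationarity and forgetting themselves cost. Time variation is known to help in decentralized stabilization [9] and in memoryless control of partially observed Markov chains [10]. Our plants are already stable, the members have perfect recall, and all data is shared after $d$ steps.

To measure the loss, we need the optimum over all policies. It is known for a single Gaussian signaling link [11], [12]. In chains of memoryless controllers, linear policies can be suboptimal [13], and the recent multistage analysis [14] computes the value only under linear signaling. We use delayed sharing to separate an infinite chain into single links, and then prove a stability estimate for each link. Related estimates, such as [15], show that a good channel input is nearly Gaussian. Ours controls the encoder and decoder maps together.

Our main contributions are the following:

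1. We give an exactly solvable family of delayed-sharing teams with signaling in both directions (Theorem 3).
2. We find members of this family, with scalar inputs and outputs, where the baseline is the only critical point of the cost in [8] and is optimal among linear time-invariant controllers. Periodic private gains reduce its cost by an arbitrarily large factor (Theorem 4).
3. We show that every nearly optimal policy for the family approximately follows a rotating gain (Theorem 6). For $O\ne I$, this determines the order of the cost of forgetting among all nonlinear policies (Theorem 9).

## II. Problem Formulation

### A. System Model and Information Structure

Fix integers $n\ge1$ and $d\ge2$, numbers $\mu>0$ and $\beta\in(0,1)$, and an orthogonal $n\times n$ matrix $O$. Put
$$
\ell=d-1,\quad M=\mu+\tfrac12,\quad N=M/\beta^2,\quad a=\sqrt\mu,\quad \lambda=\sqrt{1+\mu}.
$$
Let $O_1=O$ and $O_2=I$. For $k\in\{1,2\}$, let $\bar k$ be the other member. Unmarked matrix norms are Frobenius norms.

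The noises $w_t^k\sim\mathcal N(0,\beta I_n)$ and $V_t^k\sim\mathcal N(0,(1-\beta)I_n)$, $t\ge0$, are independent. Signals with negative time index are zero. The actions $U_t^k$ lie in $\mathbb R^n$, and the state and observations are
$$
X_t=\big(w^k_{t-d:t},\,U^k_{t-\ell:t-1}\big)_{k=1,2},\qquad
Y_t^k=U^{\bar k}_{t-\ell}+w_t^k+V_t^k. \tag{1}
$$
The state consists of shift registers, so $X_{t+1}=AX_t+B^1U_t^1+B^2U_t^2+W_t$ with $A$ nilpotent.

An admissible policy $\pi$ chooses each $U_t^k$ as a square-integrable Borel function of
$$
\Delta_t=(Y^i_{0:t-d},U^i_{0:t-d})_{i=1,2},\qquad
\Lambda_t^k=(Y^k_{t-d+1:t},U^k_{t-d+1:t-1}).
$$
Write $\operatorname{Av}c_t=\limsup_T T^{-1}\sum_{t<T}c_t$, where finitely many initial terms may be omitted. The cost is
$$
J(\pi)=\operatorname{Av}\sum_{k}\mathbb E\Big[\beta\,|U^k_{t-1}-NO_kw^{\bar k}_{t-d}|^2+(1-\beta)|U_t^k|^2\Big]. \tag{2}
$$
This is an instance of the model of [8], with $Q\succeq0$ and $R=(1-\beta)I$. Each member tracks a disturbance seen by the other. An action reaches the other member's sensor one step before the data behind it is shared.

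### B. Baseline Policy

The baseline $\pi(0)$ is zero control. Its cost is
$$
J_0=2nM^2/\beta^2 .
$$
It satisfies both assumptions of [8]. The first asks that $\mathbb E[U_t\mid\Delta_t]=K\,\mathbb E[X_t\mid\Delta_t]$, where $K$ is the Riccati gain. Each action occurs in exactly two terms of (2), and these contain no other action. Minimizing them gives $(KX_t)^k=\beta NO_kw^{\bar k}_{t-\ell}$, whose conditional mean given $\Delta_t$ is zero.

The second asks that the error matrix $A_e(0)$ be stable. In the notation of [8], it equals $\bar A-K_{\mathrm f}S$, with $\bar A$ nilpotent. Under zero control, the newly shared observation is correlated with only one slot of the next augmented state, the oldest $w$-register. Hence $K_{\mathrm f}S$ writes only to that slot. Neither $\bar A$ nor $S$ reads it, so $A_e(0)$ is nilpotent.

### C. Policy Improvement Classes

Over this baseline, the class of [8] consists of the policies $\pi(\Theta)$ given by
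$$
U_t^k=\Theta^k\eta_t^k,\qquad
\eta_t^k=\operatorname{col}_{i=0}^{d-1}\big(Y^k_{t-i}-\mathbb E[Y^k_{t-i}\mid\Delta_t]\big). \tag{3}
$$

We also consider a much larger class, defined only through the closed-loop process $Z_t=(X_t,Y_t,U_t)$. Let $m,p\geq 1$ be integers. A policy is **$(m,\delta)$-forgetting with period $p$** if there are probability laws $\Pi_0,\dots,\Pi_{p-1}$ on trajectories such that
$$
\big|\mathbb P(\mathcal A\cap\{Z_{t+m:\infty}\in\mathcal B\})-\mathbb P(\mathcal A)\,\Pi_{t\bmod p}(\mathcal B)\big|\le\delta \tag{4}
$$
for all large $t$, all $\mathcal A\in\sigma(Z_{0:t})$ and all Borel sets $\mathcal B$. It is **mixing with period $p$** if for each $\delta>0$ this holds for some $m$.

A stationary closed loop satisfies (4) with $p=1$ whenever its strong mixing coefficient [16] at lag $m$ is at most $\delta$. No linearity or finite controller dimension is assumed. Let $J_{m,\delta}$ be the infimum of $J$ over $(m,\delta)$-forgetting policies with period one.

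## III. Optimal Cost and the Cost of Forgetting

### A. Innovation Coordinates

Define
$$
\nu_t^k=w_t^k+V_t^k,\qquad \mathcal F_t=\sigma(\nu^1_{0:t},\nu^2_{0:t}),\qquad
\mathcal G_t^k=\mathcal F_{t-d}\vee\sigma(\nu^k_{t-\ell:t-1}).
$$
The $\nu_t^k$ are independent standard Gaussian vectors. For an admissible policy, put
$$
x_t^k=U_t^k-\mathbb E[U_t^k\mid\mathcal F_{t-1}],\qquad y_t^k=Y_t^k-\mathbb E[Y_t^k\mid\Delta_t].
$$
Thus $y_t^k$ is the first block of $\eta_t^k$.

Let $\varphi$ be the density of the standard Gaussian measure $\gamma$ on $\mathbb R^n$. For Borel maps $f,g:\mathbb R^n\to\mathbb R^n$, define probability densities on $\mathbb R^{2n}$ by
$$
\mathsf p_f(v,s)=\lambda^n\varphi(v)\varphi(\lambda s-f(v)),\qquad
\mathsf q_g(v,s)=\lambda^n\varphi(s)\varphi(\lambda v-g(s)).
$$

**Lemma 1 (Link Components).** *For every admissible policy,*
$$
J(\pi)=J_0+\operatorname{Av}(\mathcal J_t^1+\mathcal J_t^2),\qquad
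\mathcal J_t^k:=\mathbb E|U_t^k|^2-2M\,\mathbb E\langle U_t^k,O_k\nu^{\bar k}_{t-\ell}\rangle. \tag{5}
$$
*Fix $k$ and $t\ge\ell$, and set $v=\nu^{\bar k}_{t-\ell}$ and $s=y_t^k/\lambda$. There are random Borel maps $f$ and $g$, determined by $\mathcal F_{t-d}$ and $\mathcal G_t^k$ respectively, such that*
$$
x^{\bar k}_{t-\ell}=f(v),\qquad y_t^k=f(v)+\nu_t^k,\qquad U_t^k=\lambda O_k\,g(s). \tag{6}
$$
*Given $\mathcal G_t^k$, the pair $(v,s)$ has density $\mathsf p_f$.*

*Proof.* By induction, the observations and actions through time $t$ generate $\mathcal F_t$. In particular, $\sigma(\Delta_t)=\mathcal F_{t-d}$.

The conditional mean of $w_t^k$ given all the innovations $\nu$ is $\beta\nu_t^k$. For $t\ge\ell$, the two terms of (2) containing $U_t^k$ therefore have total expectation $\mathcal J_t^k+nM^2/\beta^2$. All terms are nonnegative, so each partial sum in (2) lies between two consecutive regrouped partial sums. This gives (5).

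For $t'<t$, the difference $Y^k_{t'}-\nu^k_{t'}=U^{\bar k}_{t'-\ell}$ is known from $\Delta_t$. Member $k$'s information therefore generates $\mathcal G_t^k\vee\sigma(y_t^k)$, which gives $g$.

Every $U_t^k$ is measurable with respect to $\mathcal F_{t-1}\vee\sigma(\nu_t^k)$. Applying this to $U^{\bar k}_{t-\ell}$ gives $f$. Since $t-d=t-\ell-1$, (1) gives $y_t^k=x^{\bar k}_{t-\ell}+\nu_t^k$. Finally, $v$, $\nu_t^k$ and $\mathcal G_t^k$ are independent. ∎

The next lemma rests on the converse bound for Gaussian transmission [11], [12]. We write it as an identity, weighted so that the signal powers telescope. Let $D$ denote relative entropy, and set
$$
J^*:=J_0-2n\mu^2 .
$$

**Lemma 2 (Excess Cost).** *With $f,g$ as in Lemma 1, let $\mathcal E_t^k=\mathbb E\,D(\mathsf p_f\|\mathsf q_g)\ge0$. Then*
$$
J(\pi)-J^*\ge\lambda^2\operatorname{Av}(\mathcal E_t^1+\mathcal E_t^2). \tag{7}
$$

*Proof.* Put $u=O_k^\top U_t^k=\lambda g(s)$ and $\bar u=\mathbb E[u\mid\mathcal F_{t-1}]$. The two densities give
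$$
\mathcal E_t^k=\tfrac12\mathbb E\big[|s|^2+|\lambda v-g(s)|^2\big]-n .
$$
Multiplying by $\lambda^2$ and using (6),
$$
\lambda^2\mathcal E_t^k=\tfrac12\mathbb E|x^{\bar k}_{t-\ell}|^2+\tfrac12\mathbb E|u|^2-\lambda^2\mathbb E\langle u,v\rangle+\tfrac12n\mu^2 .
$$
Since $v$ is $\mathcal F_{t-1}$-measurable, we also have
$$
\tfrac12\mathbb E|\bar u-\mu v|^2=\tfrac12\mathbb E|u|^2-\tfrac12\mathbb E|x_t^k|^2-\mu\,\mathbb E\langle u,v\rangle+\tfrac12n\mu^2 .
$$
Add these equations and use $\lambda^2+\mu=2M$ to get
$$
\mathcal J_t^k+n\mu^2=\lambda^2\mathcal E_t^k+\tfrac12\mathbb E|\bar u-\mu v|^2+\tfrac12\mathbb E|x_t^k|^2-\tfrac12\mathbb E|x^{\bar k}_{t-\ell}|^2 .
$$
Sum over $k$ and $\ell\le t<T$. The last two terms telescope to a nonnegative terminal term minus a fixed finite initial term. Dividing by $T$ gives (7). ∎

### B. Cost Calculation

Let $G_t$ be orthogonal matrices determined by $\Delta_t$, and deterministic for $t<0$. The associated **rotating policy** is
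$$
U_t^1=a\,G_t\,y_t^1,\qquad U_t^2=a\,G_{t-\ell}^\top\,y_t^2. \tag{8}
$$

**Theorem 3 (Optimal Policy).** *The policy (8) has cost*
$$
J^*+M\mu\operatorname{Av}\mathbb E\|G_{t+2\ell}-OG_t\|^2. \tag{9}
$$
*The minimum of $J$ over all admissible policies is $J^*$. It is attained by the linear policy with $G_t=O^{\lfloor t/(2\ell)\rfloor}$.*

*Proof.* Write $G_t^1=G_t$ and $G_t^2=G_{t-\ell}^\top$. By (6), $x_t^k=aG_t^k\nu_t^k$, and so
$$
U_t^k=aG_t^k\nu_t^k+\mu\,G_t^kG^{\bar k}_{t-\ell}\,\nu^{\bar k}_{t-\ell}. \tag{10}
$$
Both innovations in (10) are independent of $\Delta_t$. For $t\geq\ell$, it follows that
$$
\begin{aligned}
\mathcal J_t^k&=n\mu+n\mu^2-2M\mu\,\mathbb E\operatorname{tr}(O_k^\top G_t^kG^{\bar k}_{t-\ell})\\
&=-n\mu^2+M\mu\,\mathbb E\|G_t^kG^{\bar k}_{t-\ell}-O_k\|^2 .
\end{aligned}
$$
The last norm vanishes for $k=2$ and equals $\|G_t-OG_{t-2\ell}\|$ for $k=1$. This proves (9). Lemma 2 gives optimality. ∎

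The two links require gain products $\mu O$ and $\mu I$. Constant gains must compromise between these requirements, and the compromise can remove all of the benefit.

**Theorem 4 (Constant Gains).** *Suppose $\varrho:=M\|I+O\|_{\mathrm{op}}<1$, as is the case when $O=-I$.*

1. *Consider any affine policy with deterministic coefficients. If the coefficient of $Y_t^k$ in $U_t^k$ converges for each $k$, then $J(\pi)\ge J_0$. This includes linear time-invariant controllers of every order.*
2. *The function $J(\pi(\Theta))$ has exactly one critical point, $\Theta=0$.*
3. *We have $J^*/J_0=1-(\beta\mu/M)^2$. With $O=-I$, this tends to zero as $\mu\to\infty$ and $\beta\to1$.*

*Proof.* Write $U_t^k=\theta_t^ky_t^k+r_t^k$, where $\theta_t^k$ is the coefficient in question and $r_t^k$ is $\mathcal G_t^k$-measurable. Then $x_t^k=\theta_t^k\nu_t^k$, and independence gives
$$
\mathcal J_t^k=\|\theta_t^k\|^2+\|\theta_t^k\theta^{\bar k}_{t-\ell}\|^2+\mathbb E|r_t^k|^2-2M\operatorname{tr}(O_k^\top\theta_t^k\theta^{\bar k}_{t-\ell}).
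$$
If $\theta_t^k\to\theta^k$, the sum of the two trace terms converges to
$$
-2M\operatorname{tr}\big((I+O^\top)\theta^1\theta^2\big)\ge-\varrho\,(\|\theta^1\|^2+\|\theta^2\|^2).
$$
This proves the first claim.

In (3), $\eta_t^k=\operatorname{col}(y_t^k,\nu^k_{t-1},\dots,\nu^k_{t-\ell})$. With $\theta^k$ the first block of $\Theta^k$, we obtain
$$
J(\pi(\Theta))=J_0+\|\Theta\|^2-2M\operatorname{tr}\big((I+O^\top)\theta^1\theta^2\big)+\|\theta^1\theta^2\|^2+\|\theta^2\theta^1\|^2 .
$$
The gradient vanishes at zero, and Euler's identity gives $\langle\nabla J,\Theta\rangle\ge2(1-\varrho)\|\Theta\|^2$. This proves the second claim. The third follows from the formulas for $J_0$ and $J^*$. ∎

### C. Nearly Optimal Policies

To treat nonlinear policies, we need a converse to (9). In this subsection and in Lemma 7, $c$ and $C$ denote positive constants depending only on $n$ and $\mu$.

Write $|x|_*=\min(1,|x|)$ and $H(\mathsf p,\mathsf q)=\|\sqrt{\mathsf p}-\sqrt{\mathsf q}\|_{2}$. Recall that $H^2\le D$. A Gaussian integral gives
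$$
H^2(\mathsf p_f,\mathsf p_{f'})=2\int\big(1-e^{-|f-f'|^2/8}\big)\,d\gamma\asymp\int|f-f'|_*^2\,d\gamma, \tag{11}
$$
and the same formula holds for the densities $\mathsf q_g$.

If $G$ is orthogonal, $f(v)=aGv$ and $g(s)=aG^\top s$, then $\mathsf p_f$ and $\mathsf q_g$ both equal
$$
\mathsf r_G(v,s)=\Big(\frac{\lambda}{2\pi}\Big)^n\exp\Big(-\frac{\lambda^2}{2}(|v|^2+|s|^2)+\lambda a\langle s,Gv\rangle\Big).
$$

**Lemma 5 (Stability of a Link).** *For all Borel maps $f$ and $g$,*
$$
\min_{G\text{ orthogonal}}H(\mathsf p_f,\mathsf r_G)\le C\,H(\mathsf p_f,\mathsf q_g).
$$

The case $\mathsf p_f=\mathsf q_g$ is a form of the identifiability of additive noise models [17]. The proof follows the compactness and linearization strategy of Bianchi and Egnell [18]. The main difficulty is that $f$ and $g$ are arbitrary in the tails.

*Proof.* We will use the following observation twice. Suppose that $\Phi_j$, $\Psi_j$, $\nabla_s\Phi_j$ and $\nabla_v\Psi_j$ are bounded in $L^2(\mathbb R^{2n})$, and that $\|\Phi_j-\Psi_j\|_2\to0$. Then
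$$
\|\Phi_j(\cdot+h)-\Phi_j\|_2\le \mathrm{const}\cdot|h|+2\|\Phi_j-\Psi_j\|_2 ,
$$
so the left side tends to zero with $h$, uniformly in $j$. By the Kolmogorov–Riesz theorem [19, Thm. 4.26], a bounded sequence with this property has a subsequence converging in $L^2_{\mathrm{loc}}$.

Suppose the lemma fails. Then there are $f_j,g_j$, with densities $\mathsf p_j,\mathsf q_j$, such that
$$
\rho_j:=\min_GH(\mathsf p_j,\mathsf r_G)>0,\qquad H(\mathsf p_j,\mathsf q_j)/\rho_j\to0 .
$$
After an orthogonal change of the variable $s$, each minimum is attained at $G=I$. Put $\mathsf r=\mathsf r_I$. We pass to subsequences as needed.

*Step 1: $\rho_j\to0$.* Since $\rho_j\le\sqrt2$, we have $H(\mathsf p_j,\mathsf q_j)\to0$. The norms $\|\nabla_s\sqrt{\mathsf p_j}\|_2$ and $\|\nabla_v\sqrt{\mathsf q_j}\|_2$ do not depend on $j$, so the observation applies to $\sqrt{\mathsf p_j}$ and $\sqrt{\mathsf q_j}$. The $v$-marginal of $\mathsf p_j$ and the $s$-marginal of $\mathsf q_j$ are both $\gamma$. Hence no mass escapes to infinity, and the convergence holds in $L^2$.

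By (11), $f_j$ and $g_j$ are Cauchy in $\gamma$-measure. Their limits $f,g$ satisfy $\mathsf p_f=\mathsf q_g$ almost everywhere, that is,
$$
\mu|s|^2-2\lambda\langle s,f(v)\rangle+|f(v)|^2=\mu|v|^2-2\lambda\langle v,g(s)\rangle+|g(s)|^2. \tag{12}
$$
Taking a difference in each variable gives, for almost all $(v,v',s,s')$,
$$
\langle s-s',f(v)-f(v')\rangle=\langle v-v',g(s)-g(s')\rangle .
$$
By Fubini's theorem, we may fix $v'$, $s'$ and $n$ values of $s$, with the vectors $s-s'$ forming a basis, so that this holds for almost all $v$. Thus $f(v)=Fv+b$ almost everywhere. Likewise $g$ is affine, and the same identity gives $g(s)=F^\top s+b'$.

Comparing coefficients in (12) yields $F^\top F=\mu I$, $\lambda b=-Fb'$ and $\lambda b'=-F^\top b$. Since $\lambda>a$, we get $b=b'=0$. So $\mathsf p_f=\mathsf r_{F/a}$, and $\rho_j\to0$.

*Step 2: the normalized differences have a nonzero limit.* Put
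$$
\Phi_j=(\sqrt{\mathsf p_j}-\sqrt{\mathsf r})/\rho_j,\qquad \Psi_j=(\sqrt{\mathsf q_j}-\sqrt{\mathsf r})/\rho_j .
$$
Then $\|\Phi_j\|_2=1$ and $\|\Phi_j-\Psi_j\|_2\to0$. Let $\omega=\sqrt\varphi$ and
$$
\Omega_b(z)=\omega(z-b)-\omega(z)=\omega(z)\big(e^{\langle b,z\rangle/2-|b|^2/4}-1\big).
$$
Taylor's theorem for translations in $L^2(\mathbb R^n)$ gives
$$
\|\Omega_b\|_2+\|\nabla\Omega_b\|_2\le C|b|_*,\qquad
\|\Omega_b-\tfrac12\langle b,\cdot\rangle\omega\|_2\le C|b|^2. \tag{13}
$$
The negative part of $\Omega_b$ satisfies
$$
(\Omega_b)_-(z)\le|b|_*(1+|z|)\,\omega(z),\qquad \|(\Omega_b)_-\|_2\ge c|b|_*. \tag{14}
$$
The first bound uses $1-e^{-x}\le\min(1,x)$. For the second, note that $(\Omega_b)_-\ge(1-e^{-|b|/2})\omega$ on the half-space $\langle b,z\rangle\le-|b|$.

Set $b_j(v)=f_j(v)-av$ and $z=\lambda s-av$. Then
$$
\rho_j\Phi_j(v,s)=\lambda^{n/2}\omega(v)\,\Omega_{b_j(v)}(z),\qquad \int|b_j|_*^2\,d\gamma\asymp\rho_j^2 .
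$$
The symmetric statements hold for $\Psi_j$, with $z'=\lambda v-as$ in place of $z$. By (13), the observation applies again. Hence $\Phi_j$ and $\Psi_j$ converge to a common limit $\Phi$, in $L^2_{\mathrm{loc}}$ and weakly in $L^2$.

By (14), $\|(\Phi_j)_-\|_2\ge c$. Also by (14), the norm of $(\Phi_j)_-$ on $\{|z|>L\}$ and the norm of $(\Psi_j)_-$ on $\{|z'|>L\}$ tend to zero as $L\to\infty$, uniformly in $j$. Moreover, $\|(\Phi_j)_--(\Psi_j)_-\|_2\to0$. For a large fixed $L$ and all large $j$, the norm of $\Phi_j$ on $\{|z|\le L,\ |z'|\le L\}$ is therefore at least $c/2$. This set is compact because $\lambda>a$. Thus $\Phi\ne0$.

*Step 3: the limit must vanish.* The functions $\langle\zeta(v),z\rangle\sqrt{\mathsf r}$, with $\zeta\in L^2(\gamma;\mathbb R^n)$, form a closed subspace of $L^2$. Let $B_j=\{v:|b_j(v)|\le\sqrt{\rho_j}\}$. By (13), $\mathbf 1_{B_j}\Phi_j$ is within $C\sqrt{\rho_j}$ of this subspace. Markov's inequality gives $\gamma(B_j^c)\le C\rho_j$, so $\mathbf 1_{B_j^c}\Phi_j$ tends weakly to zero. Hence $\Phi$ lies in the subspace. Arguing in the same way for $\Psi_j$, we find
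$$
\Phi/\sqrt{\mathsf r}=\langle\zeta(v),\lambda s-av\rangle=\langle\zeta'(s),\lambda v-as\rangle\quad\text{almost everywhere}.
$$
The second derivatives of this function in $s$, and those in $v$, vanish as distributions. It is therefore a polynomial
$$
\langle s,\Xi v\rangle+\langle b,v\rangle+\langle b',s\rangle+b_0 .
$$
For almost every $v$, this polynomial and $\langle\zeta(v),\lambda s-av\rangle$ are the same affine function of $s$. So the polynomial vanishes on $\lambda s=av$, and by symmetry on $\lambda v=as$. This forces $b_0=0$, $b=b'=0$ and $\Xi^\top=-\Xi$.

Consequently $\frac{\lambda a}{2}\Phi$ is the $L^2$ derivative of $\tau\mapsto\sqrt{\mathsf r_{\exp(\tau\Xi)}}$ at zero. Since $I$ minimizes $H(\mathsf p_j,\mathsf r_G)$, we have $\langle\Phi_j,\Phi\rangle=0$ for every $j$. Weak convergence gives $\Phi=0$, contradicting Step 2. ∎

**Theorem 6 (Effective Gain).** *Let $\pi$ be admissible with $\varepsilon=J(\pi)-J^*<\infty$. There are orthogonal matrices $G_t$, determined by $\Delta_t$, such that*
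$$
\operatorname{Av}\mathbb E\big|U_t^1-\mu O\nu^2_{t-\ell}-aG_t\nu_t^1\big|_*^2\le C\varepsilon, \tag{15}
$$
$$
\operatorname{Av}\mathbb E\|G_{t+2\ell}-OG_t\|^2\le C\varepsilon. \tag{16}
$$

*Proof.* For each $(t,k)$, let $f$ be the map taking $\nu_t^k$ to $x_t^k$. It is determined by $\mathcal F_{t-1}$. Choose an $\mathcal F_{t-1}$-measurable orthogonal minimizer $F_t^k$ of $G\mapsto H(\mathsf p_f,\mathsf r_G)$. Such a choice exists because the objective is measurable in the past and continuous on a compact group. Put
$$
\widehat F_t^k=O_k(F^{\bar k}_{t-\ell})^\top ,
$$
which is determined by $\Delta_t$.

Now take $f,g$ from (6) and $G=F^{\bar k}_{t-\ell}$. By Lemma 5, both $\mathsf p_f$ and $\mathsf q_g$ are within $CH(\mathsf p_f,\mathsf q_g)$ of $\mathsf r_G$. Formula (11) then gives
$$
\mathbb E\big|x^{\bar k}_{t-\ell}-aF^{\bar k}_{t-\ell}\nu^{\bar k}_{t-\ell}\big|_*^2\le C\mathcal E_t^k,\qquad
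\mathbb E\big|U_t^k-a\widehat F_t^ky_t^k\big|_*^2\le C\mathcal E_t^k. \tag{17}
$$
For the second bound, we pass from $\mathsf q_g$ to the true law $\mathsf p_f$ using $\mathsf p_f\le2\mathsf q_g+2(\sqrt{\mathsf p_f}-\sqrt{\mathsf q_g})^2$ and $|\cdot|_*\le1$.

Since $y_t^k=x^{\bar k}_{t-\ell}+\nu_t^k$, the two bounds combine to give
$$
\mathbb E\big|U_t^k-\mu O_k\nu^{\bar k}_{t-\ell}-a\widehat F_t^k\nu_t^k\big|_*^2\le C\mathcal E_t^k. \tag{18}
$$
Compare (18) with the first bound of (17) for the link $(t+\ell,\bar k)$. With $b=\mathbb E[U_t^k\mid\mathcal F_{t-1}]-\mu O_k\nu^{\bar k}_{t-\ell}$, we obtain
$$
\mathbb E\big|a(F_t^k-\widehat F_t^k)\nu_t^k+b\big|_*^2\le C(\mathcal E_t^k+\mathcal E^{\bar k}_{t+\ell}).
$$
The matrices and $b$ are $\mathcal F_{t-1}$-measurable, so the same bound holds with $-\nu_t^k$ in place of $\nu_t^k$. Subtracting the two vectors removes $b$ and bounds $\mathbb E|2a(F_t^k-\widehat F_t^k)\nu_t^k|_*^2$. On the rotation-invariant event $|\nu_t^k|\le1/(4a)$, the truncation is inactive. Therefore
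$$
\mathbb E\|F_t^k-\widehat F_t^k\|^2\le C(\mathcal E_t^k+\mathcal E^{\bar k}_{t+\ell}). \tag{19}
$$

Set $G_t=\widehat F_t^1$. Since $G_{t+2\ell}=O(F^2_{t+\ell})^\top$ and $\widehat F^2_{t+\ell}=(F_t^1)^\top$,
$$
\|G_{t+2\ell}-OG_t\|\le\|F^2_{t+\ell}-\widehat F^2_{t+\ell}\|+\|F_t^1-\widehat F_t^1\| .
$$
Averaging (18) and (19) and applying (7) proves both claims. ∎

### D. The Cost of Forgetting

Theorem 6 says that a good policy carries a phase that rotates almost deterministically. This makes the distant future of the closed loop predictable.

**Lemma 7 (Lower Bounds).** *If $\pi$ is $(m,\delta)$-forgetting with period $p$ and $\varepsilon=J(\pi)-J^*$, then*
$$
\|O^p-I\|\le C\big(\delta+(m+p)\sqrt\varepsilon\big). \tag{20}
$$
*If also $p=1$ and $\det O=-1$, then*
$$
1\le C\big(\delta+\sqrt\varepsilon+m\varepsilon\big). \tag{21}
$$

*Proof.* We may assume $\varepsilon<\infty$. Integrating (4) over level sets extends it from indicators to functions bounded by one, with $4\delta$ in place of $\delta$.

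Let $\chi_t$ be a fixed real function of $Z_{t-\ell:\infty}$, bounded by one. For $L\ge m+\ell$ and large $t$, it follows that $\mathbb E[\chi_{t+L}\mid\mathcal F_t]$ is within $4\delta$ in $L^1$ of a constant depending only on $(t+L)\bmod p$. Since $2\ell m\ge m+\ell$,
$$
\mathbb E\big|\mathbb E[\chi_{t+2\ell(m+p)}-\chi_{t+2\ell m}\mid\mathcal F_t]\big|\le8\delta. \tag{22}
$$

Let $\psi(x)=x/\max(1,|x|)$. This map commutes with orthogonal matrices and satisfies $|\psi(x)-\psi(x')|\le2|x-x'|_*$. Define
$$
\Gamma_t=\psi(U_t^1-\mu O\nu^2_{t-\ell})\,\psi(\nu_t^1)^\top,\qquad
T_t=\psi(a\nu_t^1)\,\psi(\nu_t^1)^\top .
$$
Then $\Gamma_t$ is a fixed function of $Z_{t-\ell:t}$. The matrix $T_t$ is independent of $\mathcal F_{t-1}$, and by rotation invariance it has mean $\kappa I$ for some $\kappa>0$. From (15), (16) and the Cauchy–Schwarz inequality,
$$
\operatorname{Av}\mathbb E\|\Gamma_{t+2\ell j}-O^jG_tT_{t+2\ell j}\|\le C(j+1)\sqrt\varepsilon,\qquad j\ge0. \tag{23}
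$$
Condition on $\mathcal F_t$ for $j=m$ and $j=m+p$, and apply (22) to each entry of $\Gamma$. Since $\|O^{m+p}G_t-O^mG_t\|=\|O^p-I\|$, we obtain (20).

For (21), let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. Let $\chi_t$ be the determinant of the matrix with columns
$$
O^{-i}\,\Gamma_{t+2\ell i}\,\mathbf e_{i+1},\qquad 0\le i<n.
$$
These columns have norm at most one, so $|\chi_t|\le1$. By (23), we may replace them by $G_tT_{t+2\ell i}\mathbf e_{i+1}$, with average $L^1$ error at most $C\sqrt\varepsilon$. Given $\mathcal F_{t-1}$, the new columns are independent. Multilinearity gives
$$
\operatorname{Av}\mathbb E\big|\mathbb E[\chi_t\mid\mathcal F_{t-1}]-\kappa^n\det G_t\big|\le C\sqrt\varepsilon .
$$
Orthogonal matrices with opposite determinants are at distance at least $2$. By (16), Markov's inequality and a union bound,
$$
\operatorname{Av}\mathbb P\big(\det G_{t+2\ell j}\ne(-1)^j\det G_t\big)\le Cj\varepsilon .
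$$
For $j\ge1$, the conditional mean $\mathbb E[\chi_{t+2\ell j}\mid\mathcal F_t]$ is thus within $C(\sqrt\varepsilon+j\varepsilon)$ of $(-1)^j\kappa^n\det G_t$, in average $L^1$ norm. Using $j=m$ and $j=m+1$ in (22) gives (21). ∎

To match these bounds, the members build their phase from recent common noise. We use the sliding-window selection rule of [20], followed in the second case by a thinning step.

**Lemma 8 (Phases With Finite Memory).** *Let $(\xi_j)_{j\in\mathbb Z}$ be independent standard Gaussians, and let $L\ge1$ be an integer. There is a Borel function $\mathsf G$, with orthogonal values, such that $G_j=\mathsf G(\xi_{j-10L:j})$ satisfies*
$$
\mathbb E\|G_{j+1}-OG_j\|^2\le8n/L .
$$
*If $\det O=1$, there is one for which this expectation is at most $C_n/L^2$, where $C_n$ depends only on $n$.*

*Proof.* For the first claim, put $G_j=O^{j-i}$, where $i$ is the position of the largest of $\xi_{j-L+1},\dots,\xi_j$. Then $G_{j+1}=OG_j$ unless the largest of $\xi_{j-L+1},\dots,\xi_{j+1}$ is at an endpoint. That event has probability $2/(L+1)$, and the squared norm never exceeds $4n$.

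Now suppose $\det O=1$. Call $i$ a *marker* if $\xi_i$ is the maximum of some window of $L$ consecutive indices. Gaps between consecutive markers have length at most $L$. Simultaneously delete every marker whose right-hand gap is strictly shorter than both neighboring gaps. Two consecutive markers cannot both be deleted, so the remaining gaps have length at most $2L$.

For each integer $\tau\geq1$, choose a skew-symmetric $\Xi_\tau$ with $\exp\Xi_\tau=O^\tau$ and $\|\Xi_\tau\|\le\pi\sqrt n$. If $i$ and $i+\tau$ are consecutive remaining markers and $i\le j<i+\tau$, set
$$
G_j=O^{j-i}\exp\big(-(j-i)\Xi_\tau/\tau\big).
$$
This formula gives $I$ at both ends of the gap. Hence $\|G_{j+1}-OG_j\|\le\pi\sqrt n/\tau$ throughout the gap. The matrix $G_j$ depends only on $\xi_{j-5L:j+5L}$, so a delay of $5L$ gives the required form.

It remains to bound $\mathbb E\tau^{-2}$ for the gap containing a fixed $j$. If $\tau\le h$, then the interval $\mathcal I=[j-2h,j+2h]$ contains three original markers. Indeed, either the gap contains a deleted marker, or it is an original gap whose left endpoint was kept. In the latter case, a neighboring original gap also has length at most $h$.

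Let $1\le h\le L/20$, so that $\mathcal I$ has at most $L/4$ points. Every window of length $L$ meeting $\mathcal I$ contains one of the two blocks of $b=\lceil L/4\rceil$ indices adjacent to $\mathcal I$. Every marker in $\mathcal I$ therefore exceeds the smaller of the two block maxima. Three specified indices do so with probability at most $2/\binom{b+3}{3}$. A union bound gives
$$
\mathbb P(\tau\le h)\le C_0(h/L)^3
$$
with an absolute constant $C_0$. After enlarging $C_0$, this holds for all $h\ge1$. Summation by parts gives
$$
\mathbb E\tau^{-2}\le(2L)^{-2}+\sum_{h=1}^{2L}2h^{-3}\,\mathbb P(\tau\le h)\le(1+4C_0)/L^2 . \qquad∎
$$

**Theorem 9 (Cost of Forgetting).** *Consider (1)–(2) with $O\ne I$. There are positive constants $\delta_0,m_0,c,C$, depending on the system, such that for all $0\le\delta\le\delta_0$ and $m\ge m_0$,*
$$
\frac{c}{m^\alpha}\le J_{m,\delta}-J^*\le\frac{C}{m^\alpha},\qquad
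\alpha=\begin{cases}1,&\det O=-1,\\[2pt] 2,&\det O=1.\end{cases}
$$
*The upper bound is achieved by a policy that, after a finite start-up, applies a fixed function to a finite window of available data.*

*Proof.* Choose $\delta_0$ so that the term $C\delta$ is at most half the left side of (20), with $p=1$, and of (21). Then (20) gives $\varepsilon\ge c/m^2$. If $\det O=-1$, then (21) and $\sqrt\varepsilon\le\sqrt{m\varepsilon}$ give $\varepsilon\ge c/m$.

For the upper bound, let $\xi_t$ be the first coordinate of $\nu^1_{t-d}=Y^1_{t-d}-U^2_{t-d-\ell}$, which is common information. Apply Lemma 8, with $L=\lfloor m/(26\ell)\rfloor$, along each residue class of $t$ modulo $2\ell$. Set $G_t=I$ until the window has filled, and use the policy (8). By (9), its excess cost is at most $C/m^\alpha$.

By (10), the residuals are
$$
y_t^k=Y_t^k-\mu\,G^{\bar k}_{t-\ell}G^k_{t-2\ell}\,\nu^k_{t-2\ell}, \tag{24}
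$$
so the policy has the stated form. Also by (10), for large $t$ the variable $Z_t$ is a fixed function of the noises at times $t-25\ell L,\dots,t$. Since $m>25\ell L$, (4) holds with $p=1$ and $\delta=0$. ∎

**Corollary 10.** *For (1)–(2), if $O^p\ne I$, then no optimal policy is mixing with period $p$. If $O$ has infinite order, this holds for every period.*

*Proof.* Put $\varepsilon=0$ in (20) and let $\delta\to0$. ∎

An optimal policy can be implemented with an internal counter or oscillator. The corollary says that some permanent record of the phase is necessary.

## IV. Examples

### A. Example 1

Take $n=1$, $d=2$, $O=-1$, $\mu=100$ and $\beta=0.999$. The cost of the policies (3) is
$$
J(\pi(\Theta))=J_0+\|\Theta\|^2+2(\theta^1\theta^2)^2,\qquad J_0\approx20240.96 .
$$
The algorithm of [8] stops at once at $\Theta=0$. By Theorem 4, no other linear time-invariant baseline would lead it to a lower cost.

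Now let $G_t=(-1)^{\lfloor t/2\rfloor}$. By (8) and (24), an optimal policy is
$$
U_t^1=10\,G_t\,(Y_t^1-100\,\nu^1_{t-2}),\qquad
U_t^2=10\,G_{t-1}\,(Y_t^2+100\,\nu^2_{t-2}).
$$
Its cost is $J^*\approx240.96$, a reduction of $98.8\%$. It has the form (3), except that the gains change sign every two steps. Forgetting within $m$ steps, with small tolerance, has least excess cost of order $1/m$.

### B. Example 2

Keep $d$, $\mu$ and $\beta$, take $n=2$, and let $O$ be the rotation through the angle $\pi-0.005$. Then $\varrho<0.51$, so constant gains again give no improvement. The optimal reduction is again $98.8\%$.

The angle is an irrational multiple of $\pi$, so the optimal gains of Theorem 3 are quasiperiodic. By Corollary 10, no optimal policy, linear or nonlinear, is mixing with any period. The cost of forgetting now has order $1/m^2$.

The two exponents have a simple interpretation. A rotating phase can be corrected gradually, at a cost of order $1/m^2$ per step. A sign must be corrected in one jump, at a fixed cost paid about once every $m$ steps. The same distinction separates spin waves from domain walls in one-dimensional spin chains.

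## V. Conclusion

We have solved a family of delayed-sharing LQG teams over all measurable policies. In this family, even exact optimization of constant linear gains can miss an arbitrarily large improvement factor, and rotating the same private gains recovers all of it. Nonlinear policies that forget their past approach the optimum at the rates in Theorem 9, and cannot attain it when $O\ne I$.

The results concern a constructed family and do not say how often this behavior occurs in applications. The constant in Lemma 5 comes from compactness, so the lower-bound constant and the tolerance $\delta_0$ in Theorem 9 are not explicit. It remains open to find conditions on a general plant under which constant private gains lose nothing.

## Acknowledgement of Language Model Usage

This paper was written by a language model. No computer calculations were used.
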